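\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\INR}{\mathrm{INR}}
\newcommand{\Cf}{\mathsf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bs}{\boldsymbol}

\begin{document}

\title{Price of Anarchy of $K$-User Scalar Gaussian Interference Channels: Exactly $K-\frac12$ without Common Randomness or Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the worst-case loss caused by selfish coding on the $K$-user real scalar Gaussian interference channel is determined as a function of the rate of the secret common randomness (the key) of each transmitter-receiver pair. Any code and any decoder may be used. Equilibria are limits of $\eta$-Nash equilibria as $\eta$ and the error probability vanish. Without feedback, every equilibrium satisfies $C_\Sigma\leqslant(K-\frac12)R_\Sigma+(K-1)\rho_\Sigma$, where $C_\Sigma$ is the sum capacity, $R_\Sigma$ the equilibrium sum rate and $\rho_\Sigma$ the total key rate. Suitable channels approach this bound at every ratio $\rho_\Sigma/R_\Sigma$. In particular, without keys, equilibria exist and the supremum of the price of anarchy over all channels is $K-\frac12$. With unlimited keys it is known to be infinite. For two users without feedback whose interference is no stronger than the desired signals, the key rate that an equilibrium needs is found to within half a bit. Finally, suppose that all gains are nonzero and that transmitters can randomize privately. Then giving every pair a feedback link, however noisy, lowers the sum rate of the worst keyless equilibrium at power $P$ from $\frac12\log P+O(1)$ to $O(1)$.
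\end{abstract}

\section{Introduction}

The Gaussian interference channel (GIC) describes several point-to-point links that share a medium. If one designer chooses all the codes, the limits of communication are given by the capacity region, which is known to within one bit for two users \cite{ETW}. If each transmitter-receiver pair chooses its own code to maximize its own rate, they are given by the Nash region. For two users, this region is approximated in \cite{BT} without feedback and in \cite{PTPH} with perfect feedback. Noisy feedback is studied in \cite{QLD} for the linear deterministic channel and in \cite{QG} for the GIC.

The two scenarios are compared through the price of anarchy \cite{KP}, the ratio of the sum capacity to the sum rate of the worst equilibrium. The known answer for the GIC is pessimistic. When receivers must treat interference as noise, the ratio is unbounded \cite{EPT}. The same inefficient point remains an equilibrium in \cite{BT}, where codes and decoders are arbitrary. Closed forms for a two-user model with noisy feedback are given in \cite{PTP}.

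The games in \cite{BT,PTPH,QLD,QG} give each pair an unlimited supply of randomness that is known at both of its ends and hidden from the other pair. Such randomness is called a key below. Keys do not enlarge the capacity region, and in \cite{BT} they are introduced as a convenience that many of the results do not need.

In this paper it is shown that, without feedback, keys are the cause of the unbounded loss. The main result is a linear inequality between the sum capacity, the sum rate of any equilibrium and the total key rate. It holds for any number of users and all real scalar gains, and it is sharp at every ratio of key rate to sum rate. Without keys, the worst-case price of anarchy is $K-\frac12$. Thus two selfish users always obtain at least two thirds of the sum capacity, although that capacity is unknown in general.

Feedback removes this guarantee. It is observed in \cite{PTPH,QLD} that, with unlimited keys, feedback causes no Braess paradox in the linear deterministic channel, that is, it creates no worse equilibria. Without keys, and with private randomization at the transmitters, arbitrarily noisy feedback is shown here to cause such a paradox in every fully connected GIC at high power. The size of the loss is unbounded.

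Several known ideas are used. Testing an equilibrium against one fixed deviation is the method of \cite{Vetta,Rough}. The bound used on the sum capacity is the sum capacity of the one-sided GIC \cite{Sato,Sason}. The equilibria without feedback are built by saturating the receivers as in \cite{BT}, using random point-to-point codes as analyzed in \cite{BET,BEK}. Sharpness relies on the interference alignment result of \cite{JV}. The equilibria with feedback combine the statistical reviews of \cite{Radner} with the full-power punishment of \cite{EPT}.

\section{Decentralized Gaussian Interference Channels with Limited Common Randomness}

Let $\cK=\{1,\ldots,K\}$, with $K\geqslant2$. At channel use $t$, receiver $i\in\cK$ observes
\begin{equation}
Y_{i,t}=\sum_{j\in\cK}h_{ij}X_{j,t}+Z_{i,t},
\end{equation}
where the gains are real and $h_{ii}\neq0$. In the channel \emph{with feedback}, transmitter $i$ learns
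\begin{equation}
\overleftarrow{Y}_{i,t}=f_iY_{i,t}+\overleftarrow{Z}_{i,t}
\end{equation}
before channel use $t+1$. In the channel \emph{without feedback} it observes nothing. All noise samples are independent standard Gaussian variables.

Logarithms are to base two, and $H_2$ is the binary entropy function. Define
\[
\SNR_i=h_{ii}^2,\qquad \INR_{ij}=h_{ij}^2,\qquad \Cf(x)=\tfrac12\log(1+x),\qquad C_i=\Cf(\SNR_i).
\]
Write $j\to i$ if $j\neq i$ and $h_{ij}\neq0$. The channel has \emph{degree at most $D$} if each receiver hears at most $D$ interferers and each transmitter interferes with at most $D$ receivers. Every channel has degree at most $K-1$. The channel is \emph{fully connected} if no $h_{ij}$ is zero. Its sum capacity is denoted by $C_\Sigma$.

Pair $i$ divides time into consecutive blocks of a length $N_i$ of its choice. In each block it draws afresh three independent variables, which are also independent of those of the other pairs:
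\begin{itemize}
\item a message $W_i$, uniform on a finite set $\mathcal{W}_i$, of rate $R_i=\frac1{N_i}\log|\mathcal{W}_i|$;
\item a key $\Omega_i$, known only to transmitter $i$ and receiver $i$, with $H(\Omega_i)\leqslant N_i\rho_i$; and
\item arbitrary private randomness, known only to transmitter $i$.
\end{itemize}
The key rates $\bs\rho=(\rho_1,\ldots,\rho_K)$ are parameters of the model, and $\rho_i=\infty$ means that the key is unrestricted.

Each input is a function of these three variables and of the feedback, if any, received earlier in the block. In every block, and whatever the other pairs do, the inputs satisfy
\begin{equation}\label{EqPower}
\frac1{N_i}\sum_t\E\big[X_{i,t}^2\big]\leqslant1 .
\end{equation}
Receiver $i$ estimates $W_i$ from $\Omega_i$ and its outputs in the block. A \emph{configuration} $s_i$ consists of all these choices. Its encoder is \emph{deterministic} if it ignores the private randomness.

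Blocks are repeated indefinitely, as in \cite{BT}, so that a pair cannot gain merely by outlasting the others. Errors are counted per message, as in \cite{QG}. For a profile $\bs s=(s_1,\ldots,s_K)$, let $p_i(\bs s)$ be the supremum over blocks of the error probability of pair $i$. Finally, let $R_\Sigma=\sum_iR_i$ and $\rho_\Sigma=\sum_i\rho_i$.

\section{Game Formulation}

The players are the $K$ pairs and their actions are their configurations. For a threshold $\epsilon\in(0,\frac12]$, the utility of pair $i$ is
\begin{equation}
u_i(\bs s)=\begin{cases}R_i,&\text{if }p_i(\bs s)<\epsilon,\\0,&\text{otherwise.}\end{cases}
\end{equation}
A profile is \emph{reliable} if $p_i(\bs s)<\epsilon$ for all $i$.

\begin{definition}[$\eta$-Nash Equilibrium]
A profile $\bs s$ is an $\eta$-Nash equilibrium ($\eta$-NE) if $u_i(s_i',\bs s_{-i})\leqslant u_i(\bs s)+\eta$ for every $i$ and every configuration $s_i'$, of any block length.
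\end{definition}

As in \cite{BT}, the object of interest is the limit of small $\eta$ on a fixed channel.

\begin{definition}[Nash Region]\label{DefN}
The Nash region $\cN(\bs\rho)$ is the set of vectors $\bs R$ with the following property. For every $\eta>0$ and all sufficiently small $\epsilon$, there is a reliable $\eta$-NE whose rates are within $\eta$ of those of $\bs R$.
\end{definition}

\begin{definition}[Price of Anarchy]
The price of anarchy of a channel with key rates $\bs\rho$ is $C_\Sigma/\inf\{R_\Sigma:\bs R\in\cN(\bs\rho)\}$. The price of anarchy of a class of channels is the supremum of this ratio over the class.
\end{definition}

\section{Main Results}

\subsection{Efficiency of Every Equilibrium}

\begin{theorem}\label{ThBound}
Consider a GIC without feedback, of degree at most $D\geqslant1$, with finite key rates. Every $\bs R\in\cN(\bs\rho)$ satisfies
\begin{equation}\label{EqMain}
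C_\Sigma\leqslant\Big(D+\frac12\Big)R_\Sigma+D\rho_\Sigma
\end{equation}
and, for all $i\in\cK$,
\begin{equation}\label{EqLocal}
R_i+\sum_{j\to i}(R_j+\rho_j)\geqslant C_i .
\end{equation}
Moreover, for every $\eta\geqslant0$, every reliable $\eta$-NE with deterministic encoders satisfies
\begin{equation}\label{EqDet}
C_\Sigma\leqslant\Big(D+\frac{1+\epsilon}2\Big)R_\Sigma+D\rho_\Sigma+K\Big(\eta+\frac{H_2(\epsilon)}2\Big).
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{AppBound} and rests on three facts. First, an interferer can take from an optimal receiver no more bits than its signal contains. Second, at an equilibrium a signal contains only message and key bits, because any other randomness could be replaced by data. Third, message bits must be decodable at their own receiver, so the harm they can do is tied to a loss that a central designer also suffers. The third fact lowers the coefficient of $R_\Sigma$ from $D+1$ to $D+\frac12$.

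Inequality \eqref{EqDet} is uniform in the gains and covers the range $\eta\geqslant1$ of \cite{QG}, where encoders are deterministic. For privately randomized encoders and fixed $\eta>0$, the proof gives the bound \eqref{EqExplicit}, whose remainder depends on the gains.

\subsection{Existence of Equilibria and Sharpness}

Without keys, a pair cannot make its codeword look like white noise to the others at no cost, so the usual existence argument does not apply.

\begin{theorem}\label{ThExist}
For every GIC without feedback and every $\bs\rho$, it holds that $\emptyset\neq\cN(\bs0)\subseteq\cN(\bs\rho)$.
\end{theorem}

\begin{theorem}\label{ThSharp}
Let $K\geqslant2$, $\theta\in[0,\infty)$ and $\xi>0$. There exist a symmetric $K$-user GIC without feedback, key rates $\bs\rho$ and a vector $\bs R\in\cN(\bs\rho)$ such that $\rho_\Sigma=\theta R_\Sigma$, $R_\Sigma>0$ and
\begin{equation}
C_\Sigma\geqslant(1-\xi)\Big[\Big(K-\frac12\Big)R_\Sigma+(K-1)\rho_\Sigma\Big].
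\end{equation}
\end{theorem}

These theorems are proved in Appendices~\ref{AppExist} and~\ref{AppSharp}. Theorem~\ref{ThSharp} shows that neither coefficient in \eqref{EqMain} can be lowered. In the worst case, each key bit destroys $K-1$ bits of sum rate. Taking $\theta=0$ gives the following.

\begin{corollary}[Price of Anarchy without Keys]
Without keys and without feedback, the price of anarchy of the class of $K$-user GICs is $K-\frac12$. That of the class of GICs of degree at most $D\geqslant1$, with any number of users, is $D+\frac12$.
\end{corollary}

\subsection{Two-User Nash Region with Limited Keys}

For $j\neq i$, define
\begin{equation}
\gamma_{ij}=\frac{\INR_{ij}}{1+\SNR_i},\qquad
d_{ij}=\Big(\Cf\big(\min\{\SNR_j,\INR_{ij}\}\big)-\Cf(\gamma_{ij})\Big)^+ .
\end{equation}
The next theorem describes which points of the region $\cN(\bs\infty)$, with unlimited keys, survive when keys are limited.

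\begin{theorem}\label{ThTwo}
Consider a two-user GIC without feedback, with finite key rates. Let $(i,j)$ range over $(1,2)$ and $(2,1)$.
\begin{enumerate}
\item[(a)] If $\bs R\in\cN(\bs\rho)$, then $\bs R\in\cN(\bs\infty)$ and $R_i+\rho_j\geqslant C_i-\min\{R_j,d_{ij}\}$ for both $(i,j)$.
\item[(b)] If $\bs R\in\cN(\bs\infty)$ and $R_1+R_2+\rho_j>C_i+\Cf(\gamma_{ij})$ for both $(i,j)$, then $\bs R\in\cN(\bs\rho)$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{AppTwo}. If $\INR_{ij}\leqslant\SNR_i$ for both $(i,j)$, then $\Cf(\gamma_{ij})<\frac12$. The key rate that pair $j$ needs to sustain $\bs R\in\cN(\bs\infty)$ is then $(C_i-R_1-R_2)^+$, to within half a bit. Hence the less efficient an equilibrium is, the more key it consumes.

In very strong interference $d_{12}=d_{21}=0$, and Theorems~\ref{ThExist} and~\ref{ThTwo} give the following.

\begin{corollary}[Very Strong Interference]
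For a two-user GIC without feedback with $\INR_{ij}\geqslant\SNR_j(1+\SNR_i)$ for both $(i,j)$, it holds that $\cN(\bs0)=\{(C_1,C_2)\}$.
\end{corollary}

With unlimited keys, the rates $\Cf(\SNR_i/(1+\INR_{ij}))$ also form an equilibrium of this channel \cite{BT}.

\subsection{Noisy Output Feedback}

For $i\in\cK$, define
\begin{equation}
\lambda_i=\frac12\bigg(\log\frac{1+\SNR_i}{1+\min_{j\neq i}\INR_{ij}}\bigg)^++\frac12\log e .
\end{equation}

\begin{theorem}\label{ThFB}
Consider a fully connected GIC with feedback, with $f_i\neq0$ for all $i$. If $R_i\geqslant\lambda_i$ for all $i$ and $\sum_iR_i/C_i\leqslant1$, then $\bs R\in\cN(\bs0)$. The equilibrium encoders use private randomness.
\end{theorem}

With feedback, each pair can be made to waste its power under the threat of being jammed. The threat is almost never carried out, so it needs no key.

\begin{corollary}[Braess Paradox]\label{CorBraess}
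Let $h_{ij}=\sqrt P\,g_{ij}$ with fixed nonzero $g_{ij}$, let $\bs\rho=\bs0$, and allow private randomization. As $P\to\infty$,
\begin{equation}
\inf_{\bs R\in\cN(\bs0)}R_\Sigma=
\begin{cases}
\frac12\log P+O(1)&\text{without feedback,}\\
O(1)&\text{with feedback and any nonzero }f_1,\ldots,f_K.
\end{cases}
\end{equation}
Hence the price of anarchy of $K$-user GICs with noisy feedback is infinite, even without keys.
\end{corollary}

Both statements are proved in Appendix~\ref{AppFB}.

\section{Conclusions}

The worst-case efficiency of Nash equilibria of the scalar GIC without feedback has been determined for any number of users and any ratio of key rate to sum rate. Without keys, selfishness costs at most a factor $K-\frac12$, and this factor is sharp. An unbounded loss requires either secret common randomness or feedback, and arbitrarily noisy feedback suffices. The exact Nash region of a general fixed channel, with or without keys, is not determined here.

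\appendices

\section{Best Responses}\label{AppPre}

There is no feedback in Appendices~\ref{AppPre}--\ref{AppTwo}. Fix a profile and a common multiple $n$ of its block lengths. Let $\bs X_i$, $\bs Y_i$, $\bs W_i$ and $\bs\Omega_i$ collect the inputs, outputs, messages and keys of the first $n$ channel uses. Put $\bs S_i=\bs Y_i-h_{ii}\bs X_i$ and
\begin{equation}
\Gamma_i=\frac1n\sup I(\bs X;h_{ii}\bs X+\bs S_i).
\end{equation}
The supremum is over all \emph{admissible} $\bs X$, meaning that $\bs X$ is independent of the other pairs and of the noise, and $\E\|\bs X\|^2\leqslant n$. For such $\bs X$ and $\bs Y=h_{ii}\bs X+\bs S_i$, the chain rule gives
\begin{equation}\label{EqChain}
I(\bs X;\bs Y)=I(\bs X,\bs X_{-i};\bs Y)-I(\bs X_{-i};\bs S_i).
\end{equation}
If $p_i<\epsilon$, then Fano's inequality, applied to each block, gives
\begin{equation}\label{EqFano}
I(\bs W_i;\bs Y_i|\bs\Omega_i)\geqslant n(R_i-\zeta_i),\qquad \zeta_i=\epsilon R_i+H_2(\epsilon).
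\end{equation}
Inequality \eqref{EqFano} also holds with feedback.

\begin{lemma}\label{LemBR}
Pair $i$ can obtain a utility arbitrarily close to $\Gamma_i$ without a key. With any key, it cannot obtain more than $(\Gamma_i+H_2(\epsilon))/(1-\epsilon)$. Consequently, $\bs R\in\cN(\bs\rho)$ if and only if, for all $\delta,\epsilon>0$, there is a profile with key rates at most $\bs\rho$, error probabilities below $\epsilon$, rates within $\delta$ of $\bs R$, and $\Gamma_i\leqslant R_i+\delta$ for all $i$.
\end{lemma}

\begin{IEEEproof}
Over successive periods of length $n$, pair $i$ faces a memoryless channel with additive noise $\bs S_i$. The first claim is the coding theorem for this channel with an input cost.

Over $m$ periods, the mutual information between input and output is at most the sum over the periods. This sum is at most $mn\Gamma_i$, by concavity in the input law. Take $mn$ to be a multiple of the deviating block length and apply \eqref{EqFano} to obtain the second claim. The last claim follows from the first two and Definition~\ref{DefN}.
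\end{IEEEproof}

In particular, $\cN(\bs\rho)$ is nondecreasing in $\bs\rho$.

\section{Proof of Theorem~\ref{ThBound}}\label{AppBound}

Let $\bs Z$ denote a standard Gaussian vector in $\mathbb{R}^n$, independent of everything else. Let $\bar\gamma=\max_{i,j}h_{ij}^2$ and define
\[
\phi_j(\gamma)=\frac1nI(\bs X_j;\sqrt\gamma\bs X_j+\bs Z),\qquad B_j=\phi_j(\SNR_j),\qquad E_j=\phi_j(\bar\gamma).
\]
Let $G_i=\frac1nI(\bs G;h_{ii}\bs G+\bs S_i)$, where $\bs G$ is an independent standard Gaussian vector. Then $G_i\leqslant\Gamma_i$.

For $0\leqslant\gamma\leqslant\gamma'$, the following standard bound holds:
\begin{equation}\label{EqIncr}
0\leqslant\phi_j(\gamma')-\phi_j(\gamma)\leqslant\Cf(\gamma')-\Cf(\gamma).
\end{equation}
Indeed, an observation at level $\gamma'$ is equivalent to two observations at levels $\gamma$ and $\gamma'-\gamma$ with independent noises. The first yields a linear estimate of $\bs X_j$ with mean square error at most $n/(1+\gamma)$. The second therefore adds at most $n\Cf\big(\frac{\gamma'-\gamma}{1+\gamma}\big)=n(\Cf(\gamma')-\Cf(\gamma))$ bits.

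\begin{lemma}\label{LemCap}
It holds that $C_\Sigma\leqslant\sum_iC_i-\frac1{2D}\sum_i\sum_{j\to i}d_{ij}$.
\end{lemma}

\begin{IEEEproof}
Take codes with vanishing error probability whose rates tend to a vector $\bs R^*$, and let $j\to i$. Reveal all interferers to receiver $j$, and all interferers except $j$ to receiver $i$. With $\phi_j$ computed for these codes, Fano's inequality gives
\[
R_j^*\leqslant\phi_j(\SNR_j)+o(1),\qquad R_i^*\leqslant\Cf(\SNR_i+\INR_{ij})-\phi_j(\INR_{ij})+o(1).
\]
Since $\Cf(\SNR_i+\INR_{ij})=C_i+\Cf(\gamma_{ij})$, inequality \eqref{EqIncr} yields
\[
R_i^*+R_j^*\leqslant C_i+\Cf(\gamma_{ij})+\big(C_j-\Cf(\INR_{ij})\big)^+ .
\]
Also $R_k^*\leqslant C_k$ for all $k$. Hence $(C_i-R_i^*)+(C_j-R_j^*)\geqslant d_{ij}$. Sum this over all $j\to i$, noting that each user occurs at most $2D$ times.
\end{IEEEproof}

\begin{lemma}\label{LemDev}
For every profile and every $i$,
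\begin{align}
G_i&\geqslant C_i-\sum_{k\to i}E_k,\label{EqDev1}\\
G_i&\geqslant C_i-\sum_{k\to i}E_k+B_j-d_{ij}\qquad\text{for each }j\to i.\label{EqDev2}
\end{align}
\end{lemma}

\begin{IEEEproof}
Write $nG_i=h(h_{ii}\bs G+\bs S_i)-h(\bs S_i)$. Since the inputs are independent,
\[
h(\bs S_i)-h(\bs Z)=I(\bs X_{-i};\bs S_i)\leqslant n\sum_{k\to i}\phi_k(\INR_{ik}).
\]
Conditioning on all interferers gives $h(h_{ii}\bs G+\bs S_i)-h(\bs Z)\geqslant nC_i$, and \eqref{EqDev1} follows. Conditioning on all interferers except $j$ gives the better lower bound $nC_i+n\phi_j(\gamma_{ij})$. Hence
\[
G_i\geqslant C_i-\sum_{k\to i}E_k+\big[E_j-\phi_j(\INR_{ij})+\phi_j(\gamma_{ij})\big].
\]
Let $u=\min\{\SNR_j,\INR_{ij}\}$. For either value of the minimum, $E_j-\phi_j(\INR_{ij})\geqslant B_j-\phi_j(u)$. By \eqref{EqIncr}, $\phi_j(u)-\phi_j(\gamma_{ij})\leqslant d_{ij}$. The bracket is therefore at least $B_j-d_{ij}$.
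\end{IEEEproof}

For each $i$, average these inequalities, with weight $\frac1{2D}$ on each instance of \eqref{EqDev2} and the remaining weight on \eqref{EqDev1}. Summing over $i$ gives
\[
\sum_iG_i\geqslant\sum_iC_i-\frac1{2D}\sum_i\sum_{j\to i}d_{ij}-\sum_i\sum_{j\to i}\Big(E_j-\frac{B_j}{2D}\Big).
\]
The terms of the last sum are nonnegative, and each $j$ occurs in it at most $D$ times. By Lemma~\ref{LemCap}, every profile therefore satisfies
\begin{equation}\label{EqKey}
C_\Sigma\leqslant\sum_{j\in\cK}\Big(G_j+DE_j-\frac12B_j\Big).
\end{equation}

It remains to bound $E_j$ at an equilibrium. The difficulty is that private randomness might be almost invisible at receiver $j$, where it is masked by arbitrary interference, and still be visible at another receiver. The next lemma excludes this.

\begin{lemma}\label{LemJam}
Let $\sigma_j^2=1+\sum_{k\to j}\INR_{jk}$. At a reliable $\eta$-NE, $E_j\leqslant R_j+\rho_j+\omega_j$, where
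\[
\omega_j=\inf_{m\in\{1,2,\ldots\}}\bigg[m(\eta+\zeta_j)+\Cf\Big(\frac{\bar\gamma\sigma_j^2}{m\,\SNR_j}\Big)\bigg].
\]
If encoder $j$ is deterministic, $\omega_j$ may be replaced by $0$.
\end{lemma}

\begin{IEEEproof}
Let $U=(\bs W_j,\bs\Omega_j)$ and $\bs V=\sqrt{\bar\gamma}\bs X_j+\bs Z$. Then $nE_j\leqslant H(U)+I(\bs X_j;\bs V|U)$ and $H(U)\leqslant n(R_j+\rho_j)$. The conditional mutual information is zero for a deterministic encoder.

In general, Lemma~\ref{LemBR} and the equilibrium condition give $I(\bs X_j;\bs Y_j)\leqslant n\Gamma_j\leqslant n(R_j+\eta)$. By \eqref{EqFano}, $I(U;\bs Y_j)\geqslant n(R_j-\zeta_j)$. Since $U-\bs X_j-\bs Y_j$ is a Markov chain,
\[
I(\bs X_j;\bs Y_j|U)\leqslant n(\eta+\zeta_j).
\]
Let $O$ consist of the $m$ vectors $h_{jj}\bs X_j+\bs S_j^{(l)}$, where $\bs S_j^{(1)},\ldots,\bs S_j^{(m)}$ are independent copies of $\bs S_j$. These vectors are conditionally independent given $(\bs X_j,U)$, so $I(\bs X_j;O|U)\leqslant mn(\eta+\zeta_j)$.

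Average the $m$ vectors, subtract $\E[\bs S_j]$ and divide by $h_{jj}$. This gives an estimate $\widehat{\bs X}$ with $\E\|\bs X_j-\widehat{\bs X}\|^2\leqslant n\sigma_j^2/(m\,\SNR_j)$. Thus
\[
I(\bs X_j;\bs V|O,U)\leqslant h\big(\bs V-\sqrt{\bar\gamma}\widehat{\bs X}\big)-h(\bs Z)\leqslant n\Cf\Big(\frac{\bar\gamma\sigma_j^2}{m\,\SNR_j}\Big).
\]
The claim follows from $I(\bs X_j;\bs V|U)\leqslant I(\bs X_j;O|U)+I(\bs X_j;\bs V|O,U)$.
\end{IEEEproof}

At a reliable $\eta$-NE, Lemma~\ref{LemBR}, inequality \eqref{EqFano} and Lemma~\ref{LemJam} give, respectively,
\begin{equation}\label{EqThree}
G_j\leqslant R_j+\eta,\qquad B_j\geqslant R_j-\zeta_j,\qquad E_j\leqslant R_j+\rho_j+\omega_j .
\end{equation}
Substituting in \eqref{EqKey} yields
\begin{equation}\label{EqExplicit}
C_\Sigma\leqslant\Big(D+\frac12\Big)R_\Sigma+D\rho_\Sigma+K\eta+\sum_j\Big(\frac{\zeta_j}2+D\omega_j\Big).
\end{equation}
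For deterministic encoders this is \eqref{EqDet}.

Now let $\eta,\epsilon\to0$ along equilibria whose rates tend to $\bs R\in\cN(\bs\rho)$. Then $\zeta_j\to0$. Also $\omega_j\to0$, as is seen by first fixing a large $m$. This proves \eqref{EqMain}. The same limit in \eqref{EqDev1} and \eqref{EqThree} proves \eqref{EqLocal}.

\section{Proof of Theorem~\ref{ThExist}}\label{AppExist}

Let $\cK_i=\cK\setminus\{i\}$. For $\cT\subseteq\cK_i$, write $R(\cT)=\sum_{k\in\cT}R_k$ and $P_i(\cT)=\sum_{k\in\cT}\INR_{ik}$. Define
\[
F_i(\cT,x)=R(\cK_i\setminus\cT)+\Cf\big(x+P_i(\cT)\big),\qquad \Phi_i(x)=\min_{\cT\subseteq\cK_i}F_i(\cT,x).
\]
The difference $\Phi_i(\SNR_i)-\Phi_i(0)$ is continuous in $\bs R$ and lies in $(0,C_i]$. By Brouwer's theorem on $\prod_i[0,C_i]$, there is a vector $\bs R$ with positive entries such that
\begin{equation}\label{EqFix}
R_i=\Phi_i(\SNR_i)-\Phi_i(0)\qquad\text{for all }i.
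\end{equation}
Fix a small $\delta>0$. Give pair $k$ a message of $\lfloor n(1-2\delta)R_k\rfloor$ bits and a random codebook with independent centered Gaussian entries of variance $1-\delta$. The coding theorem for the Gaussian multiple access channel (MAC) \cite{EK} is applied twice for each $i$. By concavity of $\Cf$, the factors $1-\delta$ and $1-2\delta$ make the MAC conditions below strict for every set of positive total rate.

\emph{Reliability.} Let $\cT$ minimize $F_i(\cdot,0)$ and let $\cS\subseteq\cK_i\setminus\cT$. Then $F_i(\cT,0)\leqslant F_i(\cT\cup\cS,0)$. By \eqref{EqFix}, also $R_i\leqslant F_i(\cT\cup\cS,\SNR_i)-F_i(\cT,0)$. These inequalities read
\[
R(\cS)\leqslant\Cf\Big(\frac{P_i(\cS)}{1+P_i(\cT)}\Big),\qquad
R_i+R(\cS)\leqslant\Cf\Big(\frac{\SNR_i+P_i(\cS)}{1+P_i(\cT)}\Big).
\]
They are the MAC conditions for receiver $i$ to decode all users outside $\cT$, including its own, while treating those in $\cT$ as noise.

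\emph{Information in the interference.} The function $\cS\mapsto\Cf(P_i(\cS))$ is nondecreasing, submodular and zero on the empty set. By Edmonds' min--max formula for polymatroids \cite{Edm}, there is a vector $(y_k)_{k\in\cK_i}$ with
\[
0\leqslant y_k\leqslant R_k,\qquad y(\cS)\leqslant\Cf(P_i(\cS))\text{ for all }\cS\subseteq\cK_i,\qquad y(\cK_i)=\Phi_i(0).
\]
Hence the first $\lfloor n(1-2\delta)y_k\rfloor$ message bits of all $k\in\cK_i$ can be decoded from $\bs S_i$ when their other message bits are known.

These $2K$ error probabilities vanish on average over the codebooks, and \eqref{EqPower} holds with probability tending to one. Fix codebooks for which \eqref{EqPower} holds and all $2K$ error probabilities vanish. Fano's inequality then gives
\[
I(\bs X_{-i};\bs S_i)\geqslant n\big((1-2\delta)\Phi_i(0)-o(1)\big).
\]

\emph{Deviations.} Let $\bs X$ be admissible and let $\cT\subseteq\cK_i$. The inputs of $\cK_i\setminus\cT$ have entropy at most $nR(\cK_i\setminus\cT)$. Given these inputs, the remaining ones convey at most $n\Cf(\SNR_i+P_i(\cT))$ bits. Hence $I(\bs X,\bs X_{-i};\bs Y)\leqslant n\Phi_i(\SNR_i)$. By \eqref{EqChain} and \eqref{EqFix}, $\Gamma_i\leqslant R_i+2\delta\Phi_i(0)+o(1)$. Since $\delta$ is arbitrary, Lemma~\ref{LemBR} gives $\bs R\in\cN(\bs0)\subseteq\cN(\bs\rho)$.

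\section{Proof of Theorem~\ref{ThSharp}}\label{AppSharp}

Let $r=1/(K+(K-1)\theta)$, so that $0<r\leqslant\frac12$. Fix $\alpha\in(1,2-r)$. Consider the channel with positive gains, $\SNR_i=P>1$ and $\INR_{ij}=aP$, where $a=P^{\alpha-1}$. For this channel and $1<\alpha\leqslant2$, it is proved in \cite{JV} that
\begin{equation}\label{EqJV}
\limsup_{P\to\infty}\frac{C_\Sigma}{\frac12\log P}=\frac{K\alpha}2 .
\end{equation}

\emph{Power allocation.} Fix a small rational $w>0$. Divide a block into a shared slot, of relative length $1-Kw$, and one exclusive slot of relative length $w$ for each user. User $k$ has input power $p/P$ in the shared slot, $q/P$ in its own slot, and zero elsewhere, where
\[
q=\big(1+(K-1)a\big)p,\qquad (1-Kw)p+wq=P .
\]
Receiver $i$ sees interference power $q-p$ in the shared slot, $0$ in its own slot, and $aq>q$ in the other slots. The allocation of user $i$ is therefore the water-filling allocation against this interference. The resulting bound on the information carried by all inputs together is
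\[
A=\big(1-(K-1)w\big)\Cf(q)+(K-1)w\,\Cf(aq).
\]
More precisely, if the other users do not exceed their average powers in any slot, then the Gaussian entropy bound, concavity of $\Cf$ and water-filling give
\begin{equation}\label{EqWF}
I(\bs X,\bs X_{-i};\bs Y)\leqslant nA\qquad\text{for every admissible }\bs X .
\end{equation}

\emph{Rates.} Put $R_k=rA$ and $\rho_k=\theta rA$ for all $k$. Codewords are indexed by a message and a uniform key. Receiver $i$ knows its own key. It thus faces a MAC with one sender of rate $rA$ and $K-1$ senders of rate $(1+\theta)rA$. These rates sum to $A$, which is the MAC bound for the set of all senders.

Since $P\leqslant q\leqslant P/w$, the ratios of $\Cf(p)$, $\Cf(ap)$ and $A$ to $\frac12\log P$ tend to $2-\alpha$, $1$ and $1+(K-1)w(\alpha-1)$, respectively. The proper subsets of senders are of two kinds.
\begin{itemize}
\item The set $\{i\}$ has rate $rA$, and its MAC bound is at least $(1-Kw)\Cf(p)$.
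\item Any other nonempty proper subset has rate at most $(1-r)A$. It contains an interferer, so its MAC bound is at least $(1-Kw)\Cf(ap)$.
\end{itemize}
As $r<2-\alpha$ and $1-r<1$, all MAC conditions hold when $w$ is small and then $P$ is large.

\emph{Equilibrium.} Draw Gaussian codebooks with the above powers multiplied by $1-\delta$, and with message and key rates multiplied by $1-2\delta$. As in Appendix~\ref{AppExist}, some realization respects the power allocation in every slot and lets every receiver decode all messages and keys with vanishing error probability.

The pair $(\bs Y_i,\bs\Omega_i)$ can be generated from $\bs S_i$ and independent randomness. Hence Fano's inequality gives
\[
I(\bs X_{-i};\bs S_i)\geqslant n\big((1-2\delta)(1-r)A-o(1)\big).
\]
By \eqref{EqChain} and \eqref{EqWF}, $\Gamma_i\leqslant rA+2\delta A+o(1)$. Lemma~\ref{LemBR} gives $\bs R\in\cN(\bs\rho)$.

Finally, $(K-\frac12)R_\Sigma+(K-1)\rho_\Sigma=KA(1-\frac r2)$. By \eqref{EqJV},
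\[
\limsup_{P\to\infty}\frac{C_\Sigma}{(K-\frac12)R_\Sigma+(K-1)\rho_\Sigma}=\frac{\alpha}{(2-r)\big(1+(K-1)w(\alpha-1)\big)}.
\]
This exceeds $1-\xi$ when $\alpha$ is close to $2-r$ and $w$ is small.

\section{Proof of Theorem~\ref{ThTwo}}\label{AppTwo}

In part (a), the inclusion follows from Lemma~\ref{LemBR}. The inequality follows from Lemma~\ref{LemDev} and \eqref{EqThree} as $\eta,\epsilon\to0$.

For part (b), put $A_i=C_i+\Cf(\gamma_{ij})=\Cf(\SNR_i+\INR_{ij})$. Fix $\delta>0$ such that $R_1+R_2+\rho_j>A_i+3\delta$ for both $(i,j)$. By Lemma~\ref{LemBR} and \eqref{EqFano}, some profile with unlimited keys satisfies
\[
R_i-\delta\leqslant\tfrac1nI(\bs X_i;\bs Y_i)\leqslant\Gamma_i\leqslant R_i+\delta,\qquad i\in\{1,2\}.
\]
By \eqref{EqChain},
\begin{equation}\label{EqSoft}
\tfrac1nI(\bs X_j;\bs S_i)\leqslant A_i-R_i+\delta<R_j-2\delta+\rho_j .
\end{equation}

\emph{New codes.} Let $N=mn$. Give pair $j$ a codebook indexed by $\lfloor2^{N(R_j-2\delta)^+}\rfloor$ messages and $\lfloor2^{N\rho_j}\rfloor$ equally likely keys. Draw the codewords independently, each as $m$ independent copies of $\bs X_j$. Let $\widetilde{\bs S}_i$ be the resulting interference plus noise at receiver $i$, and let $\bs S_i^m$ consist of $m$ independent copies of $\bs S_i$.

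The soft-covering lemma \cite{HV,Cuff} concerns such a random codebook on a memoryless channel. It states that, if the rate exceeds the mutual information, the expected total variation distance between the output law and the i.i.d.\ output law tends to zero. By \eqref{EqSoft}, it applies to $\widetilde{\bs S}_i$ and $\bs S_i^m$. By random coding, the expected error probability of pair $i$ against the noise $\bs S_i^m$ also tends to zero. The average power of each codebook converges in probability to a value at most one.

Fix a small $\beta>0$. For large $m$, choose codebooks for which these distances and error probabilities are at most $\beta$ and the powers are at most $1+\beta$. In a codebook with $M$ words, replace the $\lceil\beta M\rceil$ words of largest energy by zero. Then \eqref{EqPower} holds, and the distances and error probabilities are at most $3\beta$. The error probabilities against the true noises $\widetilde{\bs S}_i$ are therefore at most $6\beta$.

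\emph{Deviations.} Let $b\leqslant3\beta$ be the distance between the laws of $\widetilde{\bs S}_i$ and $\bs S_i^m$. If $b=0$, then $\Gamma_i$ does not increase. Otherwise, couple the two vectors so that they differ with probability $b$, and let $L$ be the indicator of that event. For admissible $\bs X$ of length $N$, independent of the coupling,
\[
I(\bs X;h_{ii}\bs X+\widetilde{\bs S}_i)\leqslant I(\bs X;h_{ii}\bs X+\bs S_i^m|L)+b\,I(\bs X;h_{ii}\bs X+\widetilde{\bs S}_i|L=1).
\]
The first term is at most $N\Gamma_i+1$. Given $L=1$, the vector $\widetilde{\bs S}_i$ has density at most $(2\pi)^{-N/2}/b$ and second moment at most $N(1+\INR_{ij})/b$. The second term is thus at most
\[
\frac{Nb}2\log\bigg(e\Big(\SNR_i+\frac{1+\INR_{ij}}b\Big)\bigg)+b\log\frac1b .
\]
For small $\beta$ and large $m$, the new value of $\Gamma_i$ is therefore at most $R_i+2\delta$. Since $\delta$ and $\beta$ can be taken arbitrarily small, Lemma~\ref{LemBR} gives $\bs R\in\cN(\bs\rho)$.

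\section{Proofs of Theorem~\ref{ThFB} and Corollary~\ref{CorBraess}}\label{AppFB}

\subsection{The Configurations}

A block consists of $F$ frames of length $\ell$. Each frame contains a data slot of length $\lfloor\ell R_k/C_k\rfloor$ for each user $k$. The rest of the frame is idle. In its data slot, user $k$ sends a fresh part of its message with a point-to-point code whose words have power at most one. As $\ell\to\infty$, the rate of this code tends to $C_k$ and its error probability tends to zero. At all other times, user $k$ sends the constant $1$, which the receivers subtract.

Let $\mathcal M_k$ be the union of the data slot of user $k$ and the idle part of the frame, and let $v_k=1+f_k^{-2}$. After each frame, transmitter $k$ computes
\[
Q_k=\sum_{t\in\mathcal M_k}\bigg[\Big(\overleftarrow Y_{k,t}/f_k-h_{kk}X_{k,t}-\sum_{j\neq k}h_{kj}\Big)^2-v_k\bigg].
\]
If $Q_k>\ell^{2/3}$, it raises an \emph{alarm}. It then jams for the rest of the block by sending independent standard Gaussian symbols drawn from its private randomness. Constraint \eqref{EqPower} always holds.

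Put $T_{k,t}=Z_{k,t}+\overleftarrow Z_{k,t}/f_k$. If all users comply, then $Q_k=\sum_{\mathcal M_k}(T_{k,t}^2-v_k)$ until the first alarm. By Chebyshev's inequality,
\begin{equation}\label{EqCheb}
\Pr\bigg[\Big|\sum_{t\in\mathcal M_k}(T_{k,t}^2-v_k)\Big|>\ell^{2/3}\bigg]\leqslant2v_k^2\ell^{-1/3}.
\end{equation}
Hence, for fixed $F$ and $\ell\to\infty$, the error probabilities vanish and the rates tend to $\bs R$.

\subsection{Detection of a Deviation}

Let pair $i$ use any configuration, with rate $R'$ and error probability below $\epsilon$. All estimates below are uniform over this choice. Put $\Delta_t=X_{i,t}-1$ outside the data slot of user $i$, and $\Delta_t=0$ inside it. Let $c=6\sum_{k\neq i}\INR_{ki}^{-1}$.

Call a frame \emph{open} if no user $k\neq i$ jams in it. Call it \emph{spoiled at time $t$} if the sum of $\Delta_{t'}^2$ over its times $t'\leqslant t$ exceeds $c\ell^{2/3}$. Call it \emph{spoiled} if this holds at its end.

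For a given frame and $k\neq i$, let $V_k=\sum_{\mathcal M_k}h_{ki}^2\Delta_t^2$ and $U_k=\sum_{\mathcal M_k}h_{ki}\Delta_tT_{k,t}$. If the frame is open, then
\[
Q_k=V_k+2U_k+\sum_{t\in\mathcal M_k}(T_{k,t}^2-v_k).
\]
The Gaussian variable $T_{k,t}$ is independent of $\Delta_t$ and of the past. Hence $\E\exp(-xU_k-x^2v_kV_k/2)\leqslant1$ for all real $x$. Taking $x=1/(2v_k)$ gives
\[
\Pr\big[2U_k+V_k/2\leqslant-\ell^{2/3}\big]\leqslant\exp\big(-\ell^{2/3}/(4v_k)\big).
\]
Outside this event and the event in \eqref{EqCheb}, an open frame has $Q_k\geqslant V_k/2-2\ell^{2/3}$. The absence of an alarm then forces $V_k\leqslant6\ell^{2/3}$.

The sets $\mathcal M_k$, $k\neq i$, cover all times outside the data slot of user $i$. So the probability that a given frame is open and spoiled, and that no user $k\neq i$ raises an alarm after it, is $O(\ell^{-1/3})$. At most one open frame per block is followed by such an alarm. The expected number of open spoiled frames per block is thus at most $1+F\cdot O(\ell^{-1/3})$.

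\subsection{Rate of a Deviation}

Let $n$ be a common multiple of $F\ell$ and the deviating block length. Let $M$ collect the keys of pair $i$ and the messages of the other users over $n$ channel uses. Let $J_t$ record which users $k\neq i$ jam at time $t$ and whether the current frame is spoiled at time $t$. Within a block, this sequence is determined by $K-1$ alarm frames and $F$ crossing times. Hence
\[
\frac1nH(J^n)\leqslant\frac{(K-1)\log(F+1)+F\log(\ell+1)}{F\ell}.
\]
By \eqref{EqFano}, the independence of $\bs W_i$ and $M$, and the chain rule,
\begin{equation}\label{EqFBchain}
n\big((1-\epsilon)R'-H_2(\epsilon)\big)\leqslant H(J^n)+\sum_{t=1}^nI\big(\bs W_i;Y_{i,t}\,\big|\,M,J^t,Y_i^{t-1}\big).
\end{equation}

Given $(M,J_t)$, the symbols of the complying users that do not jam are known. Given also $\bs W_i$, $X_{i,t}$ and the past, the jamming plus noise is Gaussian, with a variance $\nu_t\geqslant1$ determined by $J_t$. The $t$-th term in \eqref{EqFBchain} is therefore at most the expectation of
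\[
\psi_t=\Cf\big(\SNR_i\operatorname{Var}(X_{i,t}|J_t)/\nu_t\big).
\]
Let $x_t=\E[X_{i,t}^2|J_t]$, $\kappa=\SNR_i/(1+\SNR_i)$ and $\mu=\frac\kappa2\log e$. There are three cases, determined by $t$ and $J_t$.
\begin{enumerate}
\item The frame is not open. Then $\nu_t\geqslant1+\min_{j\neq i}\INR_{ij}$. Use $\Cf(zy)\leqslant\frac12(\log z)^++\frac y2\log e$ with $z=(1+\SNR_i)/\nu_t$ and $y=\kappa x_t$. This gives $\psi_t\leqslant\lambda_i+\mu(x_t-1)$.
\item The frame is open, and either $t$ lies in the data slot of user $i$ or the frame is spoiled at time $t$. The tangent of $x\mapsto\Cf(\SNR_ix)$ at $x=1$ gives $\psi_t\leqslant C_i+\mu(x_t-1)$.
\item Otherwise, $\operatorname{Var}(X_{i,t}|J_t)\leqslant\E[\Delta_t^2|J_t]$ and $x_t-1\geqslant-2\E[\,|\Delta_t|\,|J_t]$. Hence
\[
\psi_t\leqslant\E\Big[\tfrac{\log e}2\SNR_i\Delta_t^2+2\mu|\Delta_t|\,\Big|\,J_t\Big]+\mu(x_t-1).
\]
\end{enumerate}

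By \eqref{EqPower}, the terms $\mu(x_t-1)$ have a nonpositive expected sum and can be dropped. Over the times of a frame that fall in case 3, $\sum\Delta_t^2\leqslant c\ell^{2/3}$, and so $\sum|\Delta_t|\leqslant\sqrt c\,\ell^{5/6}$. Thus a frame that is not open contributes at most $\ell\lambda_i\leqslant\ell R_i$. An open frame contributes at most $\ell R_i+O(\ell^{5/6})$, plus at most $\ell C_i$ if it is spoiled. With the bound on the number of open spoiled frames, \eqref{EqFBchain} becomes
\[
(1-\epsilon)R'-H_2(\epsilon)\leqslant R_i+\frac{C_i}F+o(1)\qquad\text{as }\ell\to\infty .
\]
Given $\eta$, choose $F$ large, then any sufficiently small $\epsilon$, and then $\ell$ large. The profile is a reliable $\eta$-NE with rates within $\eta$ of $\bs R$. This proves Theorem~\ref{ThFB}.

\subsection{Proof of Corollary~\ref{CorBraess}}

With feedback, each $\lambda_i$ stays bounded as $P\to\infty$, while $C_i\to\infty$. For large $P$, Theorem~\ref{ThFB} therefore applies with $R_i=\lambda_i$, and $R_\Sigma=O(1)$. Since $C_\Sigma\geqslant C_1$, the price of anarchy is unbounded.

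Without feedback, \eqref{EqLocal} gives $R_\Sigma\geqslant C_1=\frac12\log P+O(1)$ at every point of $\cN(\bs0)$. For the matching upper bound, take the equilibrium \eqref{EqFix}. It satisfies
\[
\Phi_i(\SNR_i)\leqslant\tfrac12\log P+O(1),\qquad
\Phi_i(0)\geqslant\min\big\{R_\Sigma-R_i,\ \tfrac12\log P-O(1)\big\}.
\]
So either $R_\Sigma\leqslant\frac12\log P+O(1)$, or $R_i=O(1)$ for every $i$. The upper bound holds in both cases.

\end{document}
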